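# Rigidity of regime-switching forward utilities, with a sharp threshold on the leverage

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we show that regime switching restricts the shape of forward utilities, without any Markov or zero-volatility assumption. We consider a market whose regimes price risk differently, and forward utilities whose relative risk aversion stays between two positive constants. Suppose that the optimal leverage is bounded by a nondecreasing function $K$ with $\int^\infty K^{-2}dt=\infty$. Then relative risk aversion is nonincreasing in wealth, at all times and in all regimes. Moreover, if the initial utility of a single regime is a power on some interval, then the forward utility is homothetic forever. Both facts follow from a limit theorem: seen from the optimal wealth, the utility converges to a power with a random exponent. The integral condition is sharp in every unconstrained market with two distinct constant market prices of risk.

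## Introduction

A forward utility [MZ09] is a random field $U(t,x)$ which is a supermartingale along every admissible wealth process and a martingale along an optimal one. It starts from today's preferences and has no terminal date. A central question of the theory (see the introduction of [SSZ16]) is which initial preferences are admissible, and how much they say about later ones.

Two kinds of answers are known. When the volatility of $U$ vanishes, Widder's theorem represents the inverse marginal utility as a mixture of powers [BRT09, MZ10], with consequences for long-run risk tolerance [GZ17]. Related representations hold in factor models when the equation can be linearized [NT17, ASS20]. When the volatility is left free, these restrictions disappear. El Karoui and Mrad [EM13] build forward utilities from essentially arbitrary initial utilities and wealth flows, and Avanesyan and Sircar [AS20] stress how little the initial datum then determines.

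Hu, Liang and Tang [HLT20] introduced forward utilities in a market modulated by a Markov chain $\alpha$. These have the form
$$U(t,x)=U^{\alpha_t}(t,x),$$
where the fields $U^i$ are adapted to the Brownian filtration. Extending [LZ17], they constructed examples of power type from systems of ergodic BSDEs. Broux-Quemerais, Kaakai, Matoussi and Sabbagh [BKMS26] designed numerical schemes for these systems and derived a consistency SPDE for general fields $U^i$. They also proved that if every $U^i(t,\cdot)$ is a power at all times, then the exponents must agree (their Proposition 3.2). Other restrictions within a prescribed power or two-power form appear in [CM13] and [AS20].

Each $U^i$ has its own volatility and may depend on the whole Brownian path, so one might expect the freedom found in [EM13] to persist. We show that it does not.

**Objective and contributions.** We work with relative risk aversion between two positive constants, in a market whose regimes have no common market price of risk.

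Our first contribution is a limit theorem (Theorem 2.1). Let the leverage be bounded by $K(t)$ with $\int^\infty K^{-2}dt=\infty$. Then the utility, normalized at the optimal wealth, converges to a power utility with a random exponent, under the measure associated with the optimal wealth.

Our second contribution is the resulting rigidity (Theorem 3.1).

- Relative risk aversion is nonincreasing in wealth.
- Its two extreme initial values are the same in all regimes, and bound it forever.
- If it is initially constant on one interval in one regime, the whole forward utility is homothetic.

In particular, the power form postulated in [HLT20, BKMS26] is a consequence of a power initial datum, and the consistency SPDE then reduces to a system of BSDEs (Corollary 3.3).

Finally, we show that the integral condition is sharp (Theorem 4.1). When it fails, in an unconstrained two-regime market with constant coefficients, every bounded utility in our class is a uniform limit of admissible initial data.

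The mechanism is the following. Optimal wealth remembers the past regimes, whereas the fields $U^i$ do not. Resampling the regimes therefore moves the wealth while leaving the utility unchanged. We show that this displacement is at least of order $1/K$ per unit of time, in the mean square sense. Since the normalized utility has finite quadratic variation, its limit must be invariant under scaling.

This argument is in the spirit of the Choquet–Deny and Mermin–Wagner theorems [CD60, MW66]. The change of measure, the bounds on risk aversion and the orthogonality of primal and dual ratios come from [KS06]. The same measure is used for turnpike theorems in [GKRX14], where power-like behavior of the utility is a hypothesis. The inheritance of monotone risk aversion by value functions goes back to [Bor07] in the lognormal case.

Section 1 sets up the model. Section 2 proves the limit theorem, Section 3 the rigidity theorem, and Section 4 its sharpness. Two routine proofs are postponed to the appendices.

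**Notations:**
Let $\mathcal I=\{1,\dots,I\}$, and let $\mathcal Q=(q^{ij})$ be a transition rate matrix with $q^{ij}>0$ for $i\ne j$. We work on the canonical space of $(W,\alpha)$. Under $\mathbb P=\mathbb P_i$, the process $W$ is a $d$-dimensional Brownian motion and $\alpha$ is an independent $\mathcal Q$-chain started at $i$.

The filtrations of $W$ and of $(W,\alpha)$ are denoted by $\mathbb F$ and $\mathbb G$. We use the natural augmentation of [NN11], so that a positive martingale of mean one defines a locally equivalent probability on $\mathcal G_\infty$. The stochastic exponential is denoted by $\mathcal E$, and constants $C$ may change from line to line.

## 1 Forward utilities in a regime-switching market

### 1.1 Market model

Regime $i$ is described by a subspace $\mathcal R^i\subset\mathbb R^d$ and an $\mathbb F$-predictable market price of risk $\theta^i_t\in\mathcal R^i$, with $|\theta^i_t|\le\bar\theta$. We write $\Pi^i$ for the orthogonal projection on $\mathcal R^i$, and $\Pi$ for the projection on $\sum_i\mathcal R^i$.

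A *wealth process* on $[s,\infty)$ has a deterministic positive initial value and solves
$$dX_t=X_t\,\pi_t\cdot(\theta_t^{\alpha_t}dt+dW_t),\qquad \pi_t\in\mathcal R^{\alpha_{t-}}.$$
The strategy $\pi$ is bounded on compact time intervals. It is $\mathbb G$-predictable, which allows feedback on wealth. We call $|\pi_t|$ the *leverage*.

The disagreement between the regimes is measured by
$$\Delta_t=\min_{z\in\mathbb R^d}\max_{i\in\mathcal I}|\theta^i_t-\Pi^iz|.$$
It vanishes exactly when the regimes admit a common market price of risk. For two regimes with $\mathcal R^1=\mathcal R^2$, it equals $|\theta^1_t-\theta^2_t|/2$.

### 1.2 Time consistency and first-order conditions

Fix $0<c_1\le c_2$. Let $\mathcal U$ be the set of $C^1$ functions $u$ on $(0,\infty)$ such that $u'>0$ and
$$\xi^{-c_2}\le \frac{u'(\xi x)}{u'(x)}\le\xi^{-c_1},\qquad x>0,\ \xi\ge1. \tag{1.1}$$
For $u$ of class $C^2$, this means that $-xu''/u'\in[c_1,c_2]$.

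**Assumption 1.1.** *The fields $U^i$ are $\mathbb F$-adapted and continuous in $(t,x)$, and $U^i(t,\cdot)\in\mathcal U$ for all $t\geq0$.*

By concavity, $U^i_x$ is then continuous in $(t,x)$ as well.

**Definition 1.1.** The field $U(t,x)=U^{\alpha_t}(t,x)$ is a *regime-switching forward utility* if, for every initial regime $i$, every $s\ge0$ and every $x>0$, there is a wealth process $X$ with $X_s=x$, called optimal, such that
$$U(t,\tilde X_t)-U(t,X_t),\quad t\ge s,\quad\text{is a supermartingale} \tag{1.2}$$
for every wealth process $\tilde X$ on $[s,\infty)$, whatever its initial value.

The usual definition, in which $U(t,\tilde X_t)$ is a supermartingale and $U(t,X_t)$ a martingale, implies this one.

For $u\in\mathcal U$, define the *shape of $u$ at $x$* by
$$S[u,x](\xi)=\frac{u(\xi x)-u(x)}{xu'(x)},\qquad \xi>0 .$$
It belongs to $\mathcal S=\{\phi\in\mathcal U:\phi(1)=0,\ \phi'(1)=1\}$. The *power shapes* are $\phi_\rho(\xi)=\int_1^\xi z^{-\rho}dz$, for $\rho\in[c_1,c_2]$.

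Fix $(i,s,x)$, with optimal wealth $X$ and optimal strategy $\pi$, and set for $t\geq s$
$$Y_t=U_x(t,X_t),\qquad D_t=\frac{X_tY_t}{X_sY_s},\qquad \Phi_t=S[U(t,\cdot),X_t].$$
A *relative wealth* is a ratio $a=\tilde X/X$, where $\tilde X$ is a wealth process on $[s,\infty)$.

The next lemma is proved in Appendix A. Its proof remains valid if all locally square integrable strategies are admitted.

**Lemma 1.1.** *The process $D$ is a martingale. Let $\mathbb Q$ be the probability with density process $D$ (equal to $1$ before $s$), and define $\vartheta$ by $d\langle\log D,W\rangle=(\pi-\vartheta)dt$. Then $dB=dW-(\pi-\vartheta)dt$ defines a $\mathbb Q$-Brownian motion on $[s,\infty)$, and the following holds.*

*(a) $\Pi^{\alpha_t}\vartheta_t=\theta^{\alpha_t}_t$ for almost every $t$.*

*(b) Every relative wealth satisfies $da=a(\tilde\pi-\pi)\cdot dB$, and $\Phi_t(a_t)$ is a $\mathbb Q$-supermartingale.*

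*(c) If $\tilde X$ is optimal too, then $\Phi_t(a_t)$ is a $\mathbb Q$-martingale. Moreover, $b_t=\Phi_t'(a_t)$ is a positive $\mathbb Q$-supermartingale whose covariation with every relative wealth vanishes, and $0<a_\infty<\infty$, $\mathbb Q$-a.s.*

Thus $\vartheta$ is the market price of risk implied by the agent's marginal utility. We can now state the main hypothesis.

**Assumption 1.2.** *For each $(i,s,x)$, one of the following conditions holds.*

**(H1)** *There is a constant $\Delta_0>0$ with $\Delta_t\ge\Delta_0$. Moreover, $|\pi_t|+|\Pi\vartheta_t|\le K(t)$ for a deterministic positive nondecreasing function $K$ such that*
$$\int^\infty\frac{dt}{K(t)^2}=\infty .$$

**(H2)** *We have $\theta^j_t=\theta^j(V_t)$ with $\theta^j$ continuous, and $dV=\mu(V)dt+\kappa^\top dW$. Here $\kappa^\top\kappa$ is invertible, $\mu$ is Lipschitz, and $(\mu(v)-\mu(\bar v))\cdot(v-\bar v)\le-C_\mu|v-\bar v|^2$ with $C_\mu>0$. The function $\Delta(\cdot)$ such that $\Delta_t=\Delta(V_t)$ is not identically zero, and $|\pi|+|\vartheta|$ is bounded by a constant $K$.*

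**Remark 1.1.** When the spaces $\mathcal R^j$ coincide, $\Pi\vartheta=\theta^{\alpha}$. The bound in (H1) then concerns the leverage only, and nothing is required of the unhedgeable volatility of $U$. Condition (H2) covers the factor model of [BKMS26], in which the regimes need only differ at one value of the factor.

## 2 Convergence to a power utility

In this section, $U$ is a regime-switching forward utility and $(i,s,x)$ is fixed.

**Theorem 2.1.** *Under Assumptions 1.1 and 1.2, there is a random variable $\rho_\infty\in[c_1,c_2]$ such that*
$$\Phi_t\longrightarrow\phi_{\rho_\infty}\quad\text{in }C^1_{\rm loc}(0,\infty),\qquad\mathbb Q\text{-a.s.}$$
*If $s=0$, then for every $\xi>0$,*
$$U^i(0,\xi x)=U^i(0,x)+xU^i_x(0,x)\,\max_{a}\ \mathbb E^{\mathbb Q}\big[\phi_{\rho_\infty}(a_\infty)\big], \tag{2.1}$$
*where the maximum is over the relative wealths with $a_0=\xi$.*

The proof occupies the rest of the section.

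### 2.1 The space of shapes

By (1.1) and the Arzelà–Ascoli theorem, $\mathcal S$ is compact in $C^1_{\rm loc}$. Enumerate the positive rationals as $(\xi_k)_{k\geq1}$, let $m_k=1+\sup_{\phi\in\mathcal S}|\phi(\xi_k)|$, and set
$$\|\phi-\psi\|^2=\sum_k2^{-k}m_k^{-2}\,|\phi(\xi_k)-\psi(\xi_k)|^2 .$$
By compactness, this distance induces the $C^1_{\rm loc}$ topology on $\mathcal S$. For integers $n\ge s$ and $T\ge1$, define
$$e_n(T)=\mathbb E^{\mathbb Q}\Big[\sup_{n\le t\le n+T}\|\Phi_t-\Phi_n\|^2\,\Big|\,\mathcal G_n\Big].$$

**Lemma 2.2.** *$\mathbb Q$-a.s., $\Phi_t$ converges to some $\Phi_\infty\in\mathcal S$, and $\sum_ne_n(T)<\infty$ for every $T$.*

*Proof.* Constants are relative wealths. By Lemma 1.1(b), $\Phi_t(\xi_k)/m_k$ is therefore a càdlàg supermartingale bounded by one, and so it converges.

Write its Doob–Meyer decomposition as $M-\Lambda$. The second moments of $M_\infty$ and $\Lambda_\infty$ are bounded by a universal constant. Doob's inequality for $M$, together with $\sum_n(\Lambda_{n+T}-\Lambda_n)^2\le T\Lambda_\infty^2$, gives
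$$\sum_n\mathbb E^{\mathbb Q}\Big[\sup_{n\le t\le n+T}m_k^{-2}|\Phi_t(\xi_k)-\Phi_n(\xi_k)|^2\Big]\le CT .$$
We conclude by summing over $k$ with weights $2^{-k}$. ∎

A change of wealth acts on shapes through $\mathsf T_z\phi=S[\phi,e^z]$, since $S[u,xe^z]=\mathsf T_zS[u,x]$. The next lemma says that a shape which is not a power detects small changes of wealth.

**Lemma 2.3.** *Let $\phi_*\in\mathcal S$ not be a power shape. There are $r\in(0,1]$ and $C$ such that*
$$|z|\le C\big(\|\phi-\psi\|+\|\mathsf T_z\phi-\psi\|\big)$$
*for all $|z|\le r$, all $\phi\in\mathcal S$, and all $\psi\in\mathcal S$ with $\|\psi-\phi_*\|<r$.*

*Proof.* For rational $\xi$, the map $h(\phi)=\phi(\xi)/\phi(2)$ is Lipschitz on $\mathcal S$, and
$$h(\mathsf T_z\phi)=\frac{\phi(\xi e^z)-\phi(e^z)}{\phi(2e^z)-\phi(e^z)} .$$
The $z$-derivative of this expression is jointly continuous in $(\phi,z)$. Suppose it vanished at $(\phi_*,0)$ for every rational $\xi$. Then
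$$\xi\phi_*'(\xi)-1=\delta\phi_*(\xi),\qquad\text{with }\delta=\frac{2\phi_*'(2)-1}{\phi_*(2)},$$
and $\phi_*$ would be a power shape.

Hence, for some $\xi$ and $r$, the derivative is bounded away from zero when $\|\phi-\phi_*\|<2r$ and $|z|\le r$. For such $\phi$, we get $|z|\le C\|\mathsf T_z\phi-\phi\|$. For all other $\phi$, we have $\|\phi-\psi\|\ge r\ge|z|$. ∎

### 2.2 Resampling the regimes

The following proposition is the main estimate of the paper. Set
$$J_n=\int_{n+1/2}^{n+1}(\Delta_t^2\wedge1)\,dt .$$

**Proposition 2.4.** *Suppose that $|\pi_t|+|\Pi\vartheta_t|\le K(t)$, where $K\ge\max(1,\bar\theta)$ is nondecreasing. Let $\phi_*$ and $r$ be as in Lemma 2.3. For every $\varepsilon>0$, there are $T\in\mathbb N$ and $\varepsilon'>0$ such that, for every integer $n\ge s$,*
$$\mathbb E^{\mathbb Q}[J_n\mid\mathcal G_n]\le\varepsilon\quad\text{a.s. on}\quad\big\{\|\Phi_n-\phi_*\|<r,\ \ K(n+T)^2e_n(T)\le\varepsilon'\big\}.$$

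*Proof.* Enlarge the space by a process $\alpha'$ which equals $\alpha$ on $[0,n]$ and which, given $(W,\alpha)$, evolves after time $n$ as a $\mathcal Q$-chain. Then $(W,\alpha')$ has the law of $(W,\alpha)$.

In this proof only, a prime denotes evaluation at $(W,\alpha')$, as in $X'$, $\pi'$, $\vartheta'$ and $D'$. The fields $U^j$ and the processes $\theta^j$ are unchanged by this operation, because they are $\mathbb F$-adapted.

In the joint filtration, $W$ is a Brownian motion and $D$, $D'$ are martingales. Let $\tilde{\mathbb Q}$ have density $D_{n+T}$, and let $\tilde{\mathbb E}$ be its expectation. On $[n,n+T]$ and under $\tilde{\mathbb Q}$:

- $B$ is a Brownian motion;
- $L=D'/D$ is a positive martingale;
- given $(W,\alpha)$, the process $\alpha'$ is still a $\mathcal Q$-chain.

All expectations below are conditional on $\mathcal G_n$, on the event in the statement. We write $K=K(n+T)$ and $e=e_n(T)$. We then relabel time $n$ as $0$ and normalize $D_0=D'_0=1$. Set
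$$Z=\log(X'/X),\qquad p=\pi'-\pi,$$
and let $\tau_k$, $\tau'_k$ be the successive jump times of $\alpha$, $\alpha'$. We fix $\eta\in(0,r/2]$ and integers $T\ge3$, $N\geq1$. The constants $C$ do not depend on $n$, $K$, $\eta$, $T$ or $N$.

**Occupation estimate -** We claim that
$$\mathcal O:=\tilde{\mathbb E}\int_0^{T\wedge\tau'_N}Z_t^2\,\mathbf 1_{\{|Z_t|\le r\}}\,dt\le C(T+N)\,e. \tag{2.2}$$
For $j\in\mathcal I$, let
$$H^j_t=\frac{X_tU^j_x(t,X_t)}{X_0Y_0}\,\big\|S[U^j(t,\cdot),X_t]-\Phi_0\big\|^2 .$$
We have $\mathsf T_{Z_t}\Phi_t=S[U^{\alpha_t}(t,\cdot),X'_t]$. When $|Z_t|\le r$, (1.1) also gives $X_tU_x^{\alpha_t}(t,X_t)\le CX'_tU_x^{\alpha_t}(t,X'_t)$. Lemma 2.3 with $\psi=\Phi_0$ therefore yields
$$D_tZ_t^2\,\mathbf 1_{\{|Z_t|\le r\}}\le C\,D_t\|\Phi_t-\Phi_0\|^2+C\sum_j(H^j_t)' .$$
The last sum and $\tau'_N$ depend only on $(W,\alpha')$, so the primes can be dropped after taking $\mathbb P$-expectations. Since $H^{\alpha_t}_t=D_t\|\Phi_t-\Phi_0\|^2$, we obtain
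$$\mathcal O\le CTe+C\,\mathbb E\int_0^{T\wedge\tau_N}\sum_{j\ne\alpha_t}H^j_t\,dt .$$
The processes $H^j$ are continuous and adapted. The compensation formula gives
$$\mathbb E\int_0^{T\wedge\tau_N}\sum_{j\ne\alpha_t}q^{\alpha_tj}H^j_t\,dt=\sum_{k=1}^N\mathbb E\big[D_{\tau_k}\|\Phi_{\tau_k}-\Phi_0\|^2\,\mathbf 1_{\{\tau_k\le T\}}\big]\le Ne .$$
As all off-diagonal rates are positive, (2.2) follows.

**The two strategies are close -** By Itô's formula, $Z_0=0$ and $dZ=p\cdot dB+g\,dt$, where
$$g=-\tfrac12|p|^2+\pi'\cdot\theta^{\alpha'}-\pi\cdot\theta^{\alpha}-p\cdot\vartheta .$$
Since $|p|\le2K$ and $p=\Pi p$, we have
$$|g|\le2K(|p|+\bar\theta)\le6K^2 .$$
Let $\sigma$ be the first time at which $|Z|=\eta$, and set
$$\tau=\sigma\wedge\tau'_N\wedge(T-1),\qquad E=\{\sigma<\tau'_N\wedge(T-1)\}.$$

Take $h=c\eta^2/K^2$, where $c>0$ is small and depends only on $\mathcal Q$. On $E$, and conditionally on the past at $\sigma$, consider the interval $[\sigma,\sigma+h]$. The drift moves $Z$ by at most $6c\eta^2\le\eta/4$. The martingale part moves it by more than $\eta/4$ with probability at most $64c$. The chain $\alpha'$ jumps with probability at most $h\max_j|q^{jj}|$.

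So, with conditional probability at least $1/2$, the chain $\alpha'$ does not jump and $\eta/2\le|Z|\le r$ on the whole interval. It follows that $\mathcal O\ge h\eta^2\,\tilde{\mathbb Q}(E)/8$, that is,
$$\tilde{\mathbb Q}(E)\le C\eta^{-4}K^2\mathcal O. \tag{2.3}$$

Next, Itô's formula for $Z^2$ gives
$$\tilde{\mathbb E}\int_0^\tau|p|^2dt\le\eta^2+4K\,\tilde{\mathbb E}\int_0^\tau|Z|(|p|+\bar\theta)\,dt .$$
Using $4K|Z||p|\le\frac12|p|^2+8K^2Z^2$ and the Cauchy–Schwarz inequality, we deduce
$$\tilde{\mathbb E}\int_0^\tau|p|^2dt\le2\eta^2+16K^2\mathcal O+8\bar\theta\,(TK^2\mathcal O)^{1/2}. \tag{2.4}$$

**The two densities are close -** Let $p_*>0$ be the minimum of the entries of $\exp(t\mathcal Q)$ over $t\in[1/2,1]$. Let $\varsigma$ be the first integer $m\ge1$ with $\alpha'_m=\alpha_m$, and let $G=\{\varsigma<\tau\}$. The complement of $G$ is contained in $\{\varsigma\ge T-1\}\cup\{\tau'_N\le T\}\cup E$, so
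$$\tilde{\mathbb Q}(G^c)\le(1-p_*)^{T-2}+CT/N+\tilde{\mathbb Q}(E). \tag{2.5}$$
On $G$, at time $\varsigma$, both copies are in the same regime and $|Z_\varsigma|\le\eta$. By (1.1), $L_\varsigma\ge \exp(-(1+c_2)\eta)$ on $G$.

Set $\lambda=p-(\vartheta'-\vartheta)$, so that $d\langle\log L,B\rangle=\lambda\,dt$. We can write $L=\mathcal E(\int\lambda\cdot dB)\,L^\perp$, where $L^\perp$ is a positive local martingale orthogonal to $B$. Hence
$$\sqrt{L_t}\,\exp\Big(\frac18\int_0^t|\lambda|^2du\Big)=\mathcal E\Big(\frac12\int\lambda\cdot dB\Big)_t\sqrt{L_t^\perp}$$
is a positive supermartingale. Stopping it at $\varsigma\wedge T$ and using $\exp(y)\ge1+y$, we get
$$\tilde{\mathbb E}\Big[\mathbf 1_G\int_0^1|\lambda|^2dt\Big]\le8\Big(\exp\frac{(1+c_2)\eta}2-\tilde{\mathbb Q}(G)\Big)\le C\eta+8\,\tilde{\mathbb Q}(G^c). \tag{2.6}$$

**Conclusion -** Lemma 1.1(a), applied to the copy, gives
$$|\vartheta'_t-\vartheta_t|\ge\big|\theta_t^{\alpha'_t}-\Pi^{\alpha'_t}\vartheta_t\big| .$$
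Given $(W,\alpha)$ and $t\in[1/2,1]$, the variable $\alpha'_t$ takes each value with probability at least $p_*$. For at least one value, the right-hand side is at least $\Delta_t$. Since $\vartheta'-\vartheta=p-\lambda$ and $\tau>1$ on $G$, it follows that
$$p_*\,\mathbb E^{\mathbb Q}[J_n\mid\mathcal G_n]\le\tilde{\mathbb Q}(G^c)+2\,\tilde{\mathbb E}\int_0^\tau|p|^2dt+2\,\tilde{\mathbb E}\Big[\mathbf 1_G\int_0^1|\lambda|^2dt\Big].$$
By (2.3)–(2.6), the right-hand side is at most
$$C\Big(\eta+(1-p_*)^{T-2}+\frac TN+\eta^{-4}K^2\mathcal O+(TK^2\mathcal O)^{1/2}\Big).$$
By (2.2), $K^2\mathcal O\le C(T+N)\varepsilon'$. It remains to choose $\eta$, $T$, $N$ and $\varepsilon'$, in this order. ∎

### 2.3 Proof of Theorem 2.1

**Identification of the limit -** Adding a constant to $K$, we may assume that $K\ge\max(1,\bar\theta)$. The non-power shapes are covered by countably many of the balls provided by Lemma 2.3. It is therefore enough to show that $\Omega_*=\{\|\Phi_\infty-\phi_*\|<r\}$ is $\mathbb Q$-negligible.

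Under (H1), $J_n$ is bounded below by a positive constant. Apply Proposition 2.4 with a smaller $\varepsilon$. On $\Omega_*$, we get $e_n(T)>\varepsilon'K(n+T)^{-2}$ for all large $n$. These lower bounds have an infinite sum, so $\mathbb Q(\Omega_*)=0$ by Lemma 2.2.

Under (H2), $W$ has a bounded drift under $\mathbb Q$. Dissipativity gives $\sup_t\mathbb E^{\mathbb Q}|V_t|^2<\infty$, and so $\liminf_n|V_n|<\infty$ a.s. by Fatou's lemma.

Fix $m\in\mathbb N$. The diffusion $V$ is Feller and its transition laws have full support. Hence $\mathbb E[J_n\mid\mathcal G_n]$ is bounded below on $\{|V_n|\le m\}$ by a positive constant independent of $n$. Removing the bounded drift by Girsanov's theorem and using the Cauchy–Schwarz inequality, we also have
$$\mathbb E[J_n\mid\mathcal G_n]\le C\,\mathbb E^{\mathbb Q}[J_n\mid\mathcal G_n]^{1/2}.$$
Proposition 2.4 then shows that $e_n(T)>\varepsilon'K^{-2}$ infinitely often on $\Omega_*\cap\{\liminf_n|V_n|<m\}$. By Lemma 2.2, this event is negligible.

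**Representation -** Let $a$ be a relative wealth with $a_0=\xi$, and let $\varepsilon>0$. The supermartingale $\Phi_t(a_t+\varepsilon)$ is bounded below. By Fatou's lemma,
$$\Phi_0(\xi+\varepsilon)\ge\mathbb E^{\mathbb Q}[\phi_{\rho_\infty}(a_\infty+\varepsilon)]\ge\mathbb E^{\mathbb Q}[\phi_{\rho_\infty}(a_\infty)],$$
and we let $\varepsilon\to0$.

If $a$ comes from the optimal wealth started at $\xi x$, then $\Phi_t(a_t)$ is a martingale. Its positive part is uniformly integrable, because $\Phi_t(a)^+\le\phi_{c_1}(a)^+=o(a)$ as $a\to\infty$, and $\mathbb E^{\mathbb Q}[a_t]\le\xi$. Fatou's lemma now gives $\Phi_0(\xi)\le\mathbb E^{\mathbb Q}[\phi_{\rho_\infty}(a_\infty)]$. This proves (2.1). ∎

## 3 Rigidity of regime-switching forward utilities

### 3.1 Monotone risk aversion and homotheticity

We say that $u\in\mathcal U$ has *nonincreasing relative risk aversion* if $\ell\mapsto\log u'(e^\ell)$ is convex. The relative risk aversion is then minus the right derivative of this function. For $u=U^j(t,\cdot)$, we denote it by $A^j(t,x)$.

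**Theorem 3.1.** *Let $U$ be a regime-switching forward utility satisfying Assumptions 1.1 and 1.2. Almost surely, the following holds for all $t\ge0$ and $j\in\mathcal I$.*

*(i) The utility $U^j(t,\cdot)$ has nonincreasing relative risk aversion.*

*(ii) The limits $\underline\rho=A^i(0,\infty)$ and $\overline\rho=A^i(0,0+)$ do not depend on $i$, and*
$$\underline\rho\le A^j(t,x)\le\overline\rho\qquad\text{for all }x>0 .$$

*(iii) If, for one regime $i$, the function $A^i(0,\cdot)$ equals a constant $\rho$ on a nonempty open interval, then*
$$U^j_x(t,x)=U^j_x(t,1)\,x^{-\rho}\qquad\text{for all }x>0 .$$

Thus either $U$ is homothetic, or the initial relative risk aversion is strictly decreasing in every regime.

**Remark 3.1.**

1. *The regimes must disagree.* If $\Delta\equiv0$, and in particular if there is one regime, there is a bounded $\mathbb F$-predictable $\vartheta=\Pi\vartheta$ with $\Pi^j\vartheta=\theta^j$ for all $j$. Then $\mathcal E(-\int\vartheta\cdot dW)_t\,u(x)$ is a forward utility with zero leverage, for every $u\in\mathcal U$. If some Brownian direction is orthogonal to all $\mathcal R^j$, one may replace $u'(x)$ by $x^{-\rho}(1+M_t\sin\log x)$, where $M$ is a small bounded martingale driven by that direction, with $M_0=0$. All three conclusions then fail.

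2. *Both alternatives occur.* Take $\mathcal R^j=\mathbb R^d$ and distinct constants $\theta^j$ with $|\theta^j-c|=\varrho$. Let $u(t,x)$ be the solution of $u_t=u_x^2/(2u_{xx})$ associated in [MZ10] with a measure on the risk tolerances $[1/c_2,1/c_1]$. Then $U^j(t,x)=\mathcal E(-c\cdot W)_t\,u(\varrho^2t,x)$ is a forward utility with bounded leverage. It is homothetic only when the measure is a point mass.

3. *Scope.* The theorem gives necessary conditions. We do not claim that every family satisfying them is admissible, and we do not treat utilities whose risk aversion leaves every compact subset of $(0,\infty)$.

We need the following elementary fact.

**Lemma 3.2.** *Let $a$, $b$ be positive supermartingales, with $a$ continuous and $[a,b]=0$. For all constants $\bar a,\bar b>0$, the process $(\bar a-a)^+(\bar b-b)^+$ is a bounded submartingale.*

*Proof.* Both factors are bounded nonnegative submartingales. Their covariation vanishes by the Tanaka–Meyer formula. Integration by parts shows that the product is a local submartingale, and it is bounded. ∎

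*Proof of Theorem 3.1.*

**Monotonicity -** Fix $(i,s,x)$ and $\xi>1$. Let $(a^\pm,b^\pm)$ be the processes of Lemma 1.1(c) associated with the optimal wealths started at $x\xi^{\pm1}$. Set
$$a=\sqrt{a^+a^-},\qquad b=\sqrt{b^+b^-}.$$
These are $\mathbb Q$-supermartingales satisfying the hypotheses of Lemma 3.2, and $a_s=1$. Theorem 2.1 gives $b^\pm_\infty=(a^\pm_\infty)^{-\rho_\infty}$, hence $b_\infty=a_\infty^{-\rho_\infty}$.

Take $\bar a>1$ and $\bar b=\bar a^{-c_2}$. Then $(\bar a-a_\infty)^+(\bar b-b_\infty)^+=0$, so Lemma 3.2 forces $b_s\ge\bar b$. Letting $\bar a\downarrow1$, we obtain $b_s\ge1$, that is,
$$U_x(s,x)^2\le U_x(s,\xi x)\,U_x(s,x/\xi)\qquad\text{a.s.}$$
The event $\{\alpha_s=i\}$ has positive $\mathbb P_i$-probability and is independent of $\mathcal F_s$. So the inequality holds a.s. for $U^i$. Taking $s,x,\xi$ rational and using continuity proves (i).

**Range of the risk aversion -** Start from $(i,0,1)$ and fix $t>0$. Let $(a,b)$ now be the processes of Lemma 1.1(c) with $a_0=\xi$. Let $E$ be an event of positive probability, and let $M=2/\mathbb Q(E)$. Markov's inequality gives $\mathbb Q(a_t>M\xi)\le1/M$. Therefore
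$$\Phi_0'(\xi)=b_0\ge\mathbb E^{\mathbb Q}[\Phi_t'(a_t)]\ge\frac1M\,\operatorname*{ess\,inf}_E\ \Phi'_t(M\xi). \tag{3.1}$$

Suppose that $A^{\alpha_t}(t,\infty)<\rho$ with positive probability, for some $\rho<A^i(0,\infty)$. We can choose $E$ and $c>0$ such that, on $E$, $\Phi'_t(z)\ge cz^{-\rho}$ for all $z\ge1$. But $\Phi_0'(\xi)\le\xi^{-A^i(0,\infty)}$ for $\xi\ge1$, which contradicts (3.1) as $\xi\to\infty$.

Similarly, suppose that $A^{\alpha_t}(t,0+)>\rho$ with positive probability, for some $\rho>A^i(0,0+)$. We can then arrange $\Phi'_t(z)\ge cz^{-\rho}$ on $E$ for all $z\le1$. But $\Phi_0'(\xi)\le\xi^{-A^i(0,0+)}$ for $\xi\le1$, which contradicts (3.1) as $\xi\to0$.

Each event $\{\alpha_t=j\}$ has positive probability and is $\mathbb P$-independent of $\mathcal F_t$. Hence
$$A^i(0,\infty)\le A^j(t,\cdot)\le A^i(0,0+)\qquad\text{a.s.}$$
These bounds can be written in the form (1.1), so they extend by continuity to all $t\ge0$. Exchanging $i$ and $j$ at $t=0$ completes the proof of (ii).

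**Homotheticity -** Choose $x$ and $\xi>1$ such that $A^i(0,\cdot)=\rho$ on $[x/\xi,x\xi]$. Define $a^\pm,b^\pm,a,b$ as in the first step, with $s=0$. Then $a_0=b_0=1$, and (i) gives
$$b_t\ge\Phi'_t(a_t)\ge\min(a_t^{-c_1},a_t^{-c_2}),\qquad t\ge0. \tag{3.2}$$
We show that $\tau=\inf\{t:(a_t,b_t)\ne(1,1)\}$ is infinite.

By continuity, $a_{t\wedge\tau}=1$, so $b_{t\wedge\tau}\ge1$ by (3.2). Since $b$ is a supermartingale, $b_{t\wedge\tau}=1$. For $\varepsilon\in(0,1)$, consider the submartingale
$$H_t=(1+\varepsilon-a_t)^+(1+\varepsilon-b_t)^+ .$$
It equals $\varepsilon^2$ at time $\tau$ on $\{\tau<\infty\}$. By (3.2), $H_t>0$ implies $|a_t-1|+|b_t-1|\le C\varepsilon$. In particular, $H\le C\varepsilon^2$.

Let $\tau_\varepsilon\ge\tau$ be the first time at which $H$ vanishes. Optional stopping gives
$$\varepsilon^2\,\mathbb Q(\tau<\infty)\le C\varepsilon^2\,\mathbb Q(\tau<\infty,\ \tau_\varepsilon=\infty).$$
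Consequently,
$$\mathbb Q(\tau<\infty)\le C\,\mathbb Q\Big(0<\sup_t\big(|a_t-1|+|b_t-1|\big)\le C\varepsilon\Big).$$
The right-hand side tends to zero with $\varepsilon$. Thus $a\equiv b\equiv1$.

The supermartingale $(a^+/\xi+\xi a^-)/2$ starts at one and dominates $a\equiv1$. It therefore equals one, which forces $a^+\equiv\xi$. In the same way, $b^+\equiv\xi^{-\rho}$. Since $b^+_\infty=(a^+_\infty)^{-\rho_\infty}$, we conclude that $\rho_\infty=\rho$ a.s.

By Jensen's inequality, the maximum in (2.1) is now attained by the constant relative wealth. Hence $\Phi_0=\phi_\rho$ on the whole half-line. This means that $\underline\rho=\overline\rho=\rho$, and (ii) gives (iii). ∎

### 3.2 Link with the consistency SPDE and systems of BSDEs

The consistency condition of [BKMS26, Theorem 3.1] is the system
$$dU^i=\Big[\frac{|\Pi^i(U^i_x\theta^i_t+\gamma^i_x)|^2}{2U^i_{xx}}-\sum_jq^{ij}(U^j-U^i)\Big]dt+\gamma^i\cdot dW_t. \tag{3.3}$$
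We call a solution *regular* if its local characteristics belong to the Kunita class $\mathcal K^{3,\epsilon}_{\rm loc}\times\overline{\mathcal K}^{3,\epsilon}_{\rm loc}$ used there. The following corollary is proved in Appendix B. It assumes no martingale property.

**Corollary 3.3.** *Let $(U^i)$ be a regular solution of (3.3) on $[0,\infty)$ which satisfies Assumption 1.1 and $|\gamma^i_x|\le K(t)U^i_x$, with $K$ positive and nondecreasing. Suppose either that $\Delta\ge\Delta_0>0$ and $\int^\infty K^{-2}dt=\infty$, or that the market is as in (H2) and $K$ is constant. Then the conclusions of Theorem 3.1 hold.*

*In case (iii), set $\delta=1-\rho$, $y^i_t=\log U^i_x(t,1)$ and $z^i_t=\gamma^i_x(t,1)/U^i_x(t,1)$. Then*
$$dy^i_t=-\Big[\frac{\delta\,|\Pi^i(z^i_t+\theta^i_t)|^2}{2(1-\delta)}+\frac{|z^i_t|^2}2+\sum_jq^{ij}\big(e^{y^j_t-y^i_t}-1\big)\Big]dt+z^i_t\cdot dW_t. \tag{3.4}$$

The ergodic systems of [HLT20, BKMS26] describe the solutions of (3.4) of the form $y^i(V_t)-\lambda t$.

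The corollary is also a nonexistence result. If one initial utility does not have nonincreasing relative risk aversion, then (3.3) has no global solution in this class, whatever volatility is chosen.

## 4 Sharpness of the leverage threshold

We now take $\mathcal R^i=\mathbb R^d$ and constant vectors $\theta^i$ lying on a sphere, say $|\theta^i-c|=\varrho$. This is always the case for two regimes, and more generally for affinely independent $\theta^i$. If the $\theta^i$ are not all equal, (H1) reduces to the bound on the leverage.

A bounded utility never has nonincreasing relative risk aversion. Indeed, a supporting line of the convex function $\log u'(e^\ell)$ would bound $u'$ below by a multiple of a power, and no power is integrable on $(0,\infty)$.

**Theorem 4.1.** *Let $K$ be positive and nondecreasing, with $\int_0^\infty K^{-2}dt<\infty$. Let $u\in\mathcal U$ be bounded, and let $\varepsilon>0$. There is a regime-switching forward utility satisfying Assumption 1.1 such that each $U^i(t,\cdot)$ is bounded,*
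$$\sup_{i,x}|U^i(0,x)-u(x)|\le\varepsilon,$$
*and the optimal strategies satisfy $|\pi_t|\le K(t)+C$. Moreover, $U(t,X_t)$ is a supermartingale for every locally square integrable strategy, and a martingale for the optimal one.*

**Remark 4.1.** Rigidity thus holds for leverage of order $\sqrt{t\log t}$, and fails for leverage of order $\sqrt t\,\log t$. The fields constructed below are $C^1$ in wealth, as Assumption 1.1 requires. We do not claim that they are regular in the sense of Section 3.2.

*Proof.* Under the probability with density $\mathcal E(-c\cdot W)$, the market prices of risk become $\theta^i-c$. Multiplying a forward utility for that probability by the density gives one for $\mathbb P$, with the same initial data and optimal strategies. We may therefore assume that $c=0$.

**Confining the Brownian motion -** Let $k=k_0+K/\sqrt d$, with $k_0>0$ to be chosen, and let $\chi$ be the projection of $\mathbb R$ on $[-1,1]$. Define
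$$\nu_l(t,w)=-k(t)\,\chi(k(t)w_l),\quad 1\le l\le d,\qquad N=\mathcal E\Big(\int\nu(t,W_t)\cdot dW_t\Big).$$
Let $\mathbb P^0$ have density process $N$. Under $\mathbb P^0$, we have $dW=\nu(t,W)dt+dB^0$, where $B^0$ is a Brownian motion independent of $\alpha$.

Consider these dynamics started from $(W_s,\alpha_s)=(w,i)$. We use the elementary bounds $y^2\min(k|y|,1)\ge y^2-k^{-2}$ and $2|y|\le ky^2+k^{-1}$. For each coordinate, Itô's formula gives
$$\frac d{dt}\mathbb E^0|W^l_t|^3\le-\frac32k(t)\,\mathbb E^0|W^l_t|^2+\frac9{2k(t)} .$$
Dividing by the nondecreasing function $k$ and integrating, we obtain
$$\int_s^\infty\mathbb E^0|W_t|^2dt\le C\Big(\frac{|w|^3}{k(s)}+\int_s^\infty k^{-2}dt\Big)<\infty. \tag{4.1}$$
Since $\frac d{dt}\mathbb E^0|W_t|^2\le d$, it also follows that $\mathbb E^0|W_t|^2\to0$.

Integration by parts gives
$$\Sigma_t:=\int_s^t\theta^{\alpha}\cdot dW=\theta^{\alpha_t}\cdot W_t-\theta^i\cdot w-\int_s^tW\cdot d\theta^{\alpha}.$$
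Here $d\theta^{\alpha_t}=(\mathcal Q\theta)^{\alpha_t}dt+dM_t$, where the bracket of the martingale $M$ has a bounded density. Moreover, $\exp(t\mathcal Q)\mathcal Q$ decays exponentially, and $W$ is independent of $\alpha$. Conditioning on $W$, we find
$$\mathbb E^0\Big|\int_{t_1}^{t_2}W\cdot d\theta^\alpha\Big|^2\le C\int_{t_1}^{t_2}\mathbb E^0|W_t|^2dt .$$
Hence $\Sigma_t$ converges in $L^2$ to some $\Sigma_\infty$. By (4.1),
$$\mathbb E^0[\Sigma_\infty^2]\le C\int_0^\infty k^{-2}dt\qquad\text{if }(s,w)=(0,0). \tag{4.2}$$

Now drive two solutions, started at $w$ and $\bar w$, by the same $(B^0,\alpha)$. Each coordinate of their difference keeps its sign and is nonincreasing in modulus. Therefore
$$|\Sigma_\infty^w-\Sigma_\infty^{\bar w}|\le\varrho\sqrt d\,|w-\bar w|. \tag{4.3}$$

**An auxiliary investment problem -** Let $\mathcal M$ be the set of nonnegative processes $m=1+\int_s^\cdot H\cdot dB^0$ with $H$ predictable. Define
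$$v^i(s,w,x)=\sup_{m\in\mathcal M}\mathbb E^0\big[u(x\,m_\infty e^{\Sigma_\infty})\big].$$
Since $u$ is bounded and concave, $xu'(x)$ is bounded, so $u$ is Lipschitz in $\log x$. By (4.3), $v^i$ is Lipschitz in $(w,\log x)$, uniformly in $s$. It is also bounded, and concave in $x$.

The nonnegative variables dominated by some $m_\infty$ form a convex set which is closed in probability [DS94, Theorem 4.2]. A maximizing sequence has convex combinations converging a.s. [DS94, Lemma A1.1]. The supremum is therefore attained.

The maximizer is strictly positive. Otherwise, replacing $m$ by $(1-h)m+h$ would lose $O(h)$ and gain much more than $h$, because $u'(0+)=\infty$.

Rescaling the maximizer gives a differentiable minorant of $v^i(s,w,\cdot)$ which touches it at $x$ and has a positive derivative. By concavity, $v^i$ is $C^1$ in $x$, with $v^i_x>0$.

**Comparison of marginal values -** Let $f,\tilde f$ be bounded random terminal utilities such that $\tilde f-f$ is nondecreasing. Let $F(x)=\sup_m\mathbb E^0[f(xm_\infty)]$, and define $\tilde F$ likewise. We claim that $\tilde F-F$ is nondecreasing. The argument is a path exchange, of the kind used in [Hob98].

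Take $x<\bar x$, a process $m\in x\mathcal M$ and a process $\bar m\in\bar x\mathcal M$. Exchange them at their first meeting time, to obtain $n\in x\mathcal M$ and $\bar n\in\bar x\mathcal M$. Then
$$f(\bar m_\infty)+\tilde f(m_\infty)\le f(n_\infty)+\tilde f(\bar n_\infty).$$
This is an equality if the paths meet, and it follows from $m_\infty\le\bar m_\infty$ if they do not. Taking expectations and suprema gives $F(\bar x)+\tilde F(x)\le F(x)+\tilde F(\bar x)$, which is the claim.

Apply the claim to $f(z)=u(ze^{\Sigma_\infty})$, comparing it with $\xi^{c_1-1}f(\xi z)$ and with $\xi^{c_2-1}f(\xi z)$ for $\xi\ge1$. This shows that $v^i(s,w,\cdot)\in\mathcal U$.

By (1.1) and (4.3), replacing $w$ by $\bar w$ multiplies $f'$ by at most $\exp(C|w-\bar w|)$. The claim therefore also gives
$$|\log v^i_x(s,w,x)-\log v^i_x(s,\bar w,x)|\le C|w-\bar w|. \tag{4.4}$$

**Consistency -** As $v$ is uniformly continuous in $(w,\log x)$, the usual conditioning and countable pasting argument gives the dynamic programming principle at deterministic times:
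$$v^i(s,w,x)=\sup_{m\in\mathcal M}\mathbb E^0\big[v^{\alpha_t}(t,W_t,x\,m_te^{\Sigma_t})\big],\qquad s\le t. \tag{4.5}$$
By Jensen's inequality, $\sup_m\mathbb E^0[v^i(t,w,xm_t)]=v^i(t,w,x)$. Hence
$$|v^i(s,w,x)-v^i(t,w,x)|\le C\,\mathbb E^0\big[|W_t-w|+|\Sigma_t|+\mathbf 1_{\{\alpha_t\ne i\}}\big],$$
and $v^i$ is jointly continuous. The fields
$$U^i(t,x)=N_t\,v^i\big(t,W_t,\,xe^{-\varrho^2t/2}/N_t\big)$$
thus satisfy Assumption 1.1, and they are bounded in $x$.

For a wealth process $X$ with a locally square integrable strategy $\pi$, set $\hat X_t=X_te^{-\varrho^2t/2}/N_t$. Since $|\theta^\alpha|=\varrho$, Itô's formula gives
$$\hat X_t=\hat X_s\,m_t\,e^{\Sigma_t},\qquad m=\mathcal E\Big(\int_s^\cdot(\pi-\nu-\theta^\alpha)\cdot dB^0\Big).$$
Every strictly positive element of $\mathcal M$ arises in this way. By (4.5), $v^{\alpha_t}(t,W_t,\hat X_t)$ is a bounded $\mathbb P^0$-supermartingale.

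The existence and positivity of a maximizer hold unchanged for the random initial state $(W_s,\alpha_s,\hat X_s)$. For this maximizer, the supermartingale has constant expectation, so it is a martingale. Multiplying by $N$ gives the stated properties under $\mathbb P$.

If $\Sigma_\infty$ were zero, the value would be $u(x)$, by Jensen's inequality. Hence
$$|U^i(0,x)-u(x)|\le C\,\mathbb E^0|\Sigma_\infty| .$$
By (4.2), this is at most $\varepsilon$ when $k_0$ is large.

**Bound on the leverage -** Let $X$ be optimal. By Lemma 1.1, $D$ is a positive martingale and $\vartheta=\theta^\alpha$. The martingale representation theorem for $(W,\alpha)$ then shows that $\log Y+\int\theta^\alpha\cdot dW$ has finite variation.

We invert the identity $Y_t=e^{-\varrho^2t/2}v_x^{\alpha_t}(t,W_t,\hat X_t)$, using (1.1) and (4.4). This gives
$$\log\hat X_t=\psi^{\alpha_t}(t,\Theta_t),\qquad\Theta=(W,\log Y),$$
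where each $\psi^j$ is continuous, and Lipschitz in $\Theta$ uniformly in $t$.

Take partitions $(t_n)$ of an interval $[r_1,r_2]$, with mesh tending to zero. Split each increment of $\log\hat X$ into three parts, by changing first the time, then $\Theta$, then the regime. Multiply by the increment of $W^l$ and sum.

- The time parts form stochastic integrals whose predictable integrands tend uniformly to zero a.s. They vanish in probability.
- The regime parts contain a bounded number of nonzero terms along each path, and each term tends to zero.
- The remaining parts are bounded by $C\sum_n|\Theta_{t_{n+1}}-\Theta_{t_n}|\,|W^l_{t_{n+1}}-W^l_{t_n}|$. The finite variation part of $\Theta$ contributes nothing in the limit. By the Cauchy–Schwarz inequality, its Brownian part contributes at most $C(r_2-r_1)$.

The total converges in probability to the covariation of $\log\hat X$ and $W^l$ on $[r_1,r_2]$, which equals $\int_{r_1}^{r_2}(\pi-\nu)_l\,dt$. Hence $|\pi-\nu|\le C$ almost everywhere. Since $|\nu|\le K+k_0\sqrt d$, the proof is complete. ∎

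## Appendix A. Proof of Lemma 1.1

For $\xi>0$, the process $\xi X$ is a wealth process. By (1.2), $X_tY_t\Phi_t(\xi)$ is a supermartingale. Taking $\xi=2$ shows that $X_tY_t$ is integrable.

By (1.1), $\Phi_t(\xi)/(\xi-1)\to1$ as $\xi\to1$, uniformly in $(t,\omega)$. Letting $\xi\downarrow1$ and $\xi\uparrow1$, we see that $XY$ is both a supermartingale and a submartingale. Hence $D$ is a martingale, and $B$ is a $\mathbb Q$-Brownian motion by Girsanov's theorem.

Since $X+\varepsilon\tilde X$ is a wealth process, the processes
$$\varepsilon^{-1}\big(U(t,X_t+\varepsilon\tilde X_t)-U(t,X_t)\big)$$
are nonnegative supermartingales. They increase to $Y\tilde X$ as $\varepsilon\downarrow0$. So $Y\tilde X$ is a $\mathbb P$-supermartingale, and $a$ is a $\mathbb Q$-supermartingale.

By Itô's formula,
$$da=a\,(\tilde\pi-\pi)\cdot\big(dB+(\theta^\alpha-\vartheta)dt\big).$$
The drift must be nonpositive for $\tilde\pi=\pi\pm\Pi^{\alpha_{t-}}z$, for every $z\in\mathbb R^d$. This proves (a) and the equation in (b).

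The identity $U(t,\tilde X_t)-U(t,X_t)=X_tY_t\Phi_t(a_t)$ and Bayes' rule give the rest of (b). Integrability under $\mathbb Q$ follows from $\Phi_t(a_t)\le a_t-1$ and the boundedness of $\Phi_s(a_s)$.

Suppose that $\tilde X$ is optimal, with marginal utility $\tilde Y$. Exchanging the roles of $X$ and $\tilde X$ shows that $\Phi_t(a_t)$ is a $\mathbb Q$-martingale and that $\tilde YX$ is a $\mathbb P$-supermartingale. Thus $b=\tilde Y/Y$ is a $\mathbb Q$-supermartingale.

We have $d\langle\log b,W\rangle=(\vartheta-\tilde\vartheta)dt$, and $\vartheta-\tilde\vartheta$ is orthogonal to $\mathcal R^{\alpha}$ by (a). Hence $b$ has zero covariation with every relative wealth. Finally, $a$ and $b$ have finite limits, and $b\ge a^{-c_1}$ when $a\le1$. Therefore $a_\infty>0$. ∎

## Appendix B. Proof of Corollary 3.3

The feedback
$$\pi^i(t,x)=-\frac{\Pi^i(U^i_x\theta^i_t+\gamma^i_x)}{xU^i_{xx}}$$
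is bounded by $(\bar\theta+K(t))/c_1$. It is locally Lipschitz in $x$, with constants that are square integrable in time. It therefore generates a wealth process $X$ from every $(s,x)$.

As in [BKMS26], the Itô–Ventzel formula shows that $U(t,\tilde X_t)-U(t,X_t)$ is a local supermartingale. Applied to $U_x$, the same formula gives
$$\frac{dD_t}{D_{t-}}=(\pi_t-\vartheta_t)\cdot dW_t+\sum_j\Big(\frac{U^j_x}{U^{\alpha_{t-}}_x}(t,X_t)-1\Big)d\tilde N^j_t,\qquad\vartheta=\theta^\alpha-\frac{(\mathrm{Id}-\Pi^\alpha)\gamma^\alpha_x}{U^\alpha_x},$$
where $\tilde N^j$ is the compensated number of jumps into regime $j$. In particular, $|\pi|+|\vartheta|\le C(1+K)$, which is the bound needed in Assumption 1.2. It remains to check (1.2).

**The process $D$ is a martingale -** Fix $T>s$. Let $R(t,x)=\max_{i,j}U^j_x(t,x)/U^i_x(t,x)$, and let $\sigma_n$ be the first time at which $R(t,X_t)\ge n$. The stopped process $D^{\sigma_n}$ has bounded coefficients, so $D_{T\wedge\sigma_n}$ is the density of a probability $\mathbb Q_n$.

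Under $\mathbb Q_n$, the drift of $W$ is bounded uniformly in $n$. Hence $\mathbb Q_n(E)\le C\,\mathbb P(E)^{1/2}$ for $E\in\mathcal F_T$, and $\sup_{[s,T]}|\log X|$ is tight uniformly in $n$. As $R$ is $\mathbb F$-adapted,
$$\mathbb Q_n(\sigma_n\le T)\le\mathbb Q_n\Big(\sup_{[s,T]}|\log X|>m\Big)+C\,\mathbb P\Big(\sup_{t\le T,\ |\log x|\le m}R(t,x)\ge n\Big)^{1/2}.$$
Since $R$ is continuous, the right-hand side tends to zero when $n\to\infty$ and then $m\to\infty$. Thus $\mathbb E[D_T]\ge\mathbb Q_n(\sigma_n>T)\to1$.

**The supermartingale property -** The local $\mathbb Q$-supermartingale $\Phi_t(a_t)$ is dominated by $\sup_{[s,T]}(a+a^{-c_2})$. Because $da/a$ has bounded volatility, this variable has bounded conditional expectation given $\mathcal G_s$. So $\Phi_t(a_t)$ is a $\mathbb Q$-supermartingale.

To pass back to $\mathbb P$, we need $U_x(s,x)$ to be integrable. Use the optimal pair $(X,Y)$ started at time zero. By (1.1), $U_x(s,x)\le CY_s(1+X_s^{c_2})$. The expectation of this bound is a multiple of $\mathbb E^{\mathbb Q}[X_s^{-1}+X_s^{c_2-1}]$, which is finite. Hence (1.2) holds, and Theorem 3.1 applies.

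Finally, in case (iii), we have $U^i_x=e^{y^i}x^{-\rho}$ and $\gamma^i_x=U^i_xz^i$. Differentiating (3.3) in $x$ and applying Itô's formula to the logarithm gives (3.4). ∎
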